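# Condensation and Common Jumps in the Game of Optimal Relative Investment with Jump Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether small groups of agents remain negligible in the relative investment game of Bo, Wang and Yu when risk aversion is spread over the whole interval $(0,1)$. All stocks have the same parameters, and risk aversion and competition weight are independent under the limiting law of types. We give a necessary and sufficient condition for a deterministic mean field equilibrium to exist. It fails for uniformly distributed risk aversion. We then find the limit of the unique $n$-player Nash equilibrium, imposing growth conditions on the risk tolerances when jumps are contagious.

When the mean risk tolerance is infinite, a critical jump intensity, possibly zero, separates two phases. Below it, a vanishing fraction of the agents holds short positions of total size of order $n$, and the average portfolio freezes at an explicit level. For a grid of uniform types, this level is approached at the exact rate $(\log n)^{-1/2}$. If the jump rate function stays above the critical value and the risk aversions are, for example, a uniform sample, then all portfolios lie in $(0,1)$. Nevertheless, the jumps of single stocks survive in the geometric average wealth, and we compute its limit after normalization.

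## 1 Introduction

*The Model Setup.* We work in the market of Bo, Wang and Yu [3], with the same parameters for all $n$ stocks. Agent $i$ starts with unit wealth and trades until time $T$. She keeps the fraction $\pi^i_t$ of her wealth in stock $i$ and the rest in a bond, so that
$$
\frac{dX^i_t}{X^i_{t-}}=(r+b\pi^i_t)\,dt+\pi^i_t\,(\sigma\,dW^i_t+\sigma_0\,dW^0_t-dM^i_t). \tag{1.1}
$$
Here $r\ge0$ and $b,\sigma,\sigma_0>0$, and $W^0,W^1,\dots$ are independent Brownian motions. We put $\Sigma:=\sigma^2+\sigma_0^2$. The martingales $M^i_t=N^i_t-\int_0^t\Lambda^n_s\,ds$ come from a nonlinear Hawkes process with intensity
$$
\Lambda^n_t=f(\lambda^n_{t-}),\qquad d\lambda^n_t=\alpha(\lambda_\infty-\lambda^n_t)\,dt+\frac\beta n\sum_{j=1}^n dN^j_t,\qquad \lambda^n_0=\lambda_0, \tag{1.2}
$$
where $\alpha,\lambda_0,\lambda_\infty>0$ and $\beta\ge0$. The factor $\lambda^n$ stays in $\Xi:=[\lambda_0\wedge\lambda_\infty,\infty)$. The jump rate function $f:\Xi\to I:=[f_0,f_1]\subset(0,\infty)$ is Lipschitz.

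A control is admissible if it is predictable for the market filtration and takes values in a compact subset of $(-\infty,1)$, which may depend on the control. Agent $i$ has type $(\gamma_i,\theta_i)\in(0,1)\times(0,1]$ and maximizes
$$
J_i(\boldsymbol\pi)=\frac1{\gamma_i}\,\mathbb E\Big[(X^i_T)^{\gamma_i}(\bar X^n_T)^{-\theta_i\gamma_i}\Big],\qquad \bar X^n_t:=\Big(\prod_{j=1}^nX^j_t\Big)^{1/n}. \tag{1.3}
$$
Her risk aversion is $1-\gamma_i$ and her risk tolerance is $1/(1-\gamma_i)$. We call $\bar X^n$ the benchmark. Types are common knowledge and may depend on $n$.

**Definition 1.1 (Nash equilibrium).** An admissible profile $\boldsymbol\pi^*$ is a Nash equilibrium if no agent $i$ can increase $J_i$ by replacing $\pi^{*,i}$ with another admissible control. Uniqueness is understood up to $dt\otimes d\mathbb P$-null sets.

In [3] the empirical law of the types converges to a point mass. The benchmark then converges to a continuous process driven by $W^0$ alone, and the mean field equilibrium involves no short sales. Suppose instead that the $\gamma_i$ fill the interval $(0,1)$ which the model allows. Every agent still has weight $1/n$, and no agent can borrow to buy stock. *Are small groups of agents still negligible in equilibrium?* We show that this can fail in two ways, and we describe both limits.

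*Literature Review.* Portfolio games under relative performance were studied by Espinosa and Touzi [6]. Lacker and Zariphopoulou [12] solved the game (1.3) without jumps. They allow random types, and their mean field formula involves population averages of the risk tolerance, which have to be finite. Fu and Zhou [7] treat random market coefficients.

With jumps, [3] constructs a deterministic mean field equilibrium and an approximate Nash equilibrium with error $O(n^{-1/4})$. Its conclusion remarks that a deterministic equilibrium might not exist for random parameters. Jiang, Li, Wei and Zheng [10] add consumption, for types in a compact set and again with a point mass as limit. Lu, Hu, Yang and Zhu [14] derive $n$-player equilibria with Poisson jumps, and Becherer and Hesse [2] study exponential utility with general jump noise. Bank and Sedrakjan [1] prove existence results for heterogeneous CRRA agents, with positions confined to compact intervals. Idiosyncratic noise averages out in their mean field limit.

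Both of our phenomena have analogues elsewhere. Gabaix [8] showed that heavy-tailed firm sizes let individual shocks move aggregates. Common jumps arise from heavy-tailed independent shocks in the particle systems of Löcherbach, Loukianova and Marini [13] and of Cont and De [4]. In our game, weights and price jumps are all equal, and the large impacts are created by the agents' optimal choices. The loss of mass at the edge of a parameter range is the classical mechanism of Bose–Einstein condensation, familiar from Kingman's selection model [11] and the zero range process [9]. We know of no earlier occurrence of either effect in a portfolio game.

*Our Contributions.* Throughout, the limiting law of $(\gamma,\theta)$ is a product measure, and $\bar\theta$ is the largest competition weight. The model has a critical jump intensity $y_c\ge0$.

1. A deterministic mean field equilibrium exists if and only if the risk tolerance has a second moment, or it has a first moment and the limiting intensity never falls below $y_c$ (Theorem 2.2).
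2. Under the growth condition (B), which is void without contagion, the Nash equilibrium exists and is unique for large $n$, and the portfolios converge (Theorem 4.1). If the mean risk tolerance is infinite and the intensity is below $y_c$, short positions condense on $o(n)$ agents, and the average portfolio tends to $b/(\bar\theta\sigma_0^2)$. Corollary 4.2 gives the exact logarithmic rate for a grid of types.
3. If $f_0>y_c$ and the smallest risk aversions are spaced on the scale $1/n$, as specified in (C), the benchmark decays like a power of $n$. After normalization it converges to an explicit process that jumps with individual stocks (Theorem 4.3).

The main technical difficulty is that the coupling in the Nash system is unbounded in $n$. An energy estimate in the spirit of Tevzadze [15] lets us handle any coupling of size $o(\sqrt n)$.

Section 2 treats the mean field game, and Section 3 discusses the critical intensity. Section 4 treats the $n$-player game, and Section 5 concludes. Auxiliary results are proved in Appendix A and uniqueness in Appendix B.

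## 2 Mean Field Game Problem

The following assumption is in force throughout.

**(A)** The empirical law of $(\gamma_i,\theta_i)_{i\le n}$ converges weakly to a probability measure $\mu=\mu_1\otimes\mu_2$ on $(0,1)\times(0,1]$, and $\theta_i\le\bar\theta:=\max\operatorname{supp}\mu_2$ for all $i$. Moreover $\frac1n\sum_i(1-\gamma_i)^{-1}\to\mathfrak m_1$, where
$$
\mathfrak m_p:=\int(1-\gamma)^{-p}\,\mu_1(d\gamma)\in(1,\infty].
$$

An i.i.d. sample from $\mu$ satisfies (A) almost surely. Unless stated otherwise, constants $C$ do not depend on $n$ or on the agent.

The limiting intensity is $y_t:=f(\lambda_t)$, where $\dot\lambda_t=\alpha(\lambda_\infty-\lambda_t)+\beta f(\lambda_t)$ with initial value $\lambda_0$. We use the standard thinning construction, as in [5]. Let $\Pi^1,\Pi^2,\dots$ be independent Poisson measures on $[0,T]\times[0,f_1]$ with Lebesgue intensity, independent of the Brownian motions. Then $N^i$ counts the points of $\Pi^i$ below the graph of $\Lambda^n$, and we let $N^{i,\infty}$ count those below the graph of $y$. The martingale part of $\lambda^n$ has variance at most $\beta^2f_1T/n$, so the inequalities of Doob and Gronwall give
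$$
\mathbb E\sup_{t\le T}|\Lambda^n_t-y_t|^2\le C/n. \tag{2.1}
$$
The wealth $X^{\gamma,\theta}$ of a representative agent of type $(\gamma,\theta)$ follows (1.1), with Poisson jumps of intensity $y_t$.

**Definition 2.1 (Deterministic MFE).** A deterministic mean field equilibrium (MFE) is a Borel function $\pi(t,\gamma,\theta)$, admissible in $t$ for $\mu$-a.e. type, with two properties. First, $\int\mathbb E|\log X_T^{\gamma,\theta}|\,d\mu<\infty$. Second, for $\mu$-a.e. type, $\pi(\cdot,\gamma,\theta)$ maximizes $\mathbb E[X_T^\gamma m_T^{-\theta\gamma}]$ over all admissible controls, where
$$
m_T:=\exp\int\mathbb E\big[\log X_T^{\gamma,\theta}\,\big|\,W^0\big]\,d\mu .
$$

For $y>0$ and $z\in\mathbb R$, write $x=1-\gamma$ and $q=b-\theta\gamma z$. Let $\phi=\phi(\gamma,\theta;y,z)<1$ be the unique root of
$$
x\Sigma\phi+y\big((1-\phi)^{-x}-1\big)=q. \tag{2.2}
$$
This will be the best response when the intensity is $y$ and the average portfolio is $z/\sigma_0^2$. Define
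$$
\Psi(y,z):=\sigma_0^2\int\phi\,d\mu\in[-\infty,\sigma_0^2),\qquad z^*(y):=\sup\{z:\Psi(y,z)\ge z\},
$$
$$
z_c:=b/\bar\theta,\qquad y_c:=\inf\{y>0:\Psi(y,z_c)<z_c\}.
$$
The next lemma is proved in Appendix A.

**Lemma 2.1.**

(i) The function $\phi$ is continuous, decreasing in $z$, and has the sign of $q$. It satisfies
$$
-\frac{q^-}{x\Sigma}\le\phi\le\frac{q}{x(\Sigma+y)},\qquad -\log(1-\phi)=\frac1x\log\Big(1+\frac{q-x\Sigma\phi}{y}\Big). \tag{2.3}
$$

(ii) The function $z^*$ is positive and continuous. We have $\Psi(y,z)>z$ for $z<z^*(y)$, and $\Psi(y,z)<z$ for $z>z^*(y)$.

(iii) The number $y_c$ is finite, and $\Psi(y,z_c)-z_c$ is continuous in $y$ with the sign of $y_c-y$. If $\mathfrak m_1=\infty$ and $y<y_c$, then $z^*(y)=z_c$ and $\Psi(y,\cdot)$ has no fixed point. In all other cases $z^*(y)$ is its unique fixed point, and $z^*(y)-z_c$ has the sign of $y_c-y$.

(iv) If $\mu_2$ is a point mass, then $y_c=0$.

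**Theorem 2.2.** A deterministic MFE exists if and only if either $\mathfrak m_2<\infty$, or $\mathfrak m_1<\infty$ and $\min_{t\le T}y_t\ge y_c$. It is then unique up to null sets and equals $\phi(\gamma,\theta;y_t,z^*(y_t))$.

*Proof.* For a deterministic control,
$$
\mathbb E\log X_T=\int_0^T\Big(r+(b+y_t)\pi_t-\tfrac12\Sigma\pi_t^2+y_t\log(1-\pi_t)\Big)dt .
$$
The integrand is at most $C-C^{-1}(\pi_t^2+|\log(1-\pi_t)|)$. In the other direction, $\mathbb E|\log X_T|\le C+C\int_0^T(\pi_t^2+|\log(1-\pi_t)|)\,dt$. The integrability condition in Definition 2.1 is therefore equivalent to
$$
\int_0^T\!\!\int\big(\pi^2+|\log(1-\pi)|\big)\,d\mu\,dt<\infty. \tag{2.4}
$$

Under (2.4), the function $z_t:=\sigma_0^2\int\pi\,d\mu$ is square integrable, and $\log m_T$ is a constant plus $\int_0^T(z_t/\sigma_0)\,dW^0_t$. For any admissible control $\pi'$, Itô's formula gives
$$
X_T^\gamma m_T^{-\theta\gamma}=C_{\gamma,\theta}\,\mathcal E_T\exp\Big(\gamma\int_0^TH_t(\pi'_t)\,dt\Big),
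$$
$$
H_t(p):=(b+y_t-\theta\gamma z_t)p-\tfrac12(1-\gamma)\Sigma p^2+\frac{y_t}{\gamma}\big((1-p)^\gamma-1\big).
$$
The constant does not depend on $\pi'$. The stochastic exponential $\mathcal E_T$ has mean one, since its coefficients are bounded apart from a deterministic $L^2$ Brownian integrand.

The unique maximizer of $H_t$ is $\phi(\gamma,\theta;y_t,z_t)$, so this control is optimal whenever it is admissible. Conversely, a deterministic optimal control must agree with it for a.e. $t$. Otherwise it could be improved on a set of times on which $z_t$ is bounded. Hence an MFE satisfies $z_t=\Psi(y_t,z_t)$ for a.e. $t$, which gives uniqueness and the formula.

Suppose $\mathfrak m_1<\infty$. The candidate $\phi(\gamma,\theta;y_t,z^*(y_t))$ is continuous in $t$, hence admissible, and only (2.4) is in question. By (2.3), the integrand in (2.4) is at most $C/x$ where $q\ge0$, and at most $C/x^2$ where $q<0$. If $y_t\ge y_c$ for all $t$, then $z^*(y_t)\le z_c$ and $q>0$ for all types. This proves sufficiency in both cases.

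If instead $y_t<y_c$ on an interval, then $\theta z^*(y_t)>b$ there for a set of $\theta$ of positive measure. For these $\theta$, (2.3) gives $\liminf_{x\downarrow0}x^2\phi^2>0$. Thus (2.4) forces $\mathfrak m_2<\infty$.

Suppose finally that $\mathfrak m_1=\infty$ and $z_t$ is a fixed point. Then $0<z_t\le z_c$. If $z_t=z_c$, then $y_c=y_t>0$, so $\mu_2$ is not a point mass. In either case $\theta z_t<b$ on a set of positive $\mu_2$-measure. For these $\theta$, (2.3) shows that $x|\log(1-\phi)|$ has a positive limit as $x\downarrow0$. Hence (2.4) fails. $\square$

## 3 Discussions of the Critical Intensity

By Lemma 2.1(iv), a common competition weight always gives $y_c=0$. The next lemma, proved in Appendix A, shows that dispersed weights can make $y_c$ positive.

**Lemma 3.1.**

(i) If $b\ge\bar\theta\sigma_0^2$, then $y_c=0$.

(ii) If $\mathfrak m_1=\infty$ and $\mu_2$ is not a point mass, then $y_c\to\infty$ as $b\downarrow0$.

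(iii) If $\mu$ is uniform on the unit square and $b\le\Sigma e^{-2\sigma^2/\sigma_0^2}$, then $y_c>0$.

For instance, (iii) applies when $b=0.04$, $\sigma=0.15$ and $\sigma_0=0.25$.

The transition comes from an asymmetry caused by the jumps. An agent who is almost risk neutral reacts very strongly to her premium net of competition, $b-\theta\gamma z$. When this premium is positive, the threat of ruin keeps her portfolio below one. When it is negative, her short position is of order $1/(1-\gamma)$.

If $\mathfrak m_1=\infty$, any $z>z_c$ would therefore produce infinite aggregate short sales. For $y<y_c$, however, the long positions at $z=z_c$ exceed what is consistent with $z_c$. The excess is
$$
\mathcal S(y):=\sigma_0^{-2}\big(\Psi(y,z_c)-z_c\big)^+, \tag{3.1}
$$
and it is positive exactly when $y<y_c$. The next section shows that in the finite game, $o(n)$ agents absorb precisely this excess. As $y_t$ evolves, the market enters or leaves the condensed phase at the times when $y_t$ crosses $y_c$.

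## 4 Nash Equilibrium in the $n$-Player Game

For $n\ge2$, put
$$
c_i=\theta_i\gamma_i,\quad k_i=\frac{c_i}n,\quad a_i=1-\gamma_i+k_i,\quad s_i=a_i\Sigma-k_i\sigma_0^2,\quad w_i=\frac1{na_i}.
$$
The number $a_i\in[k_i,1)$ is the risk aversion of agent $i$ once her own share of the benchmark is counted. Note that $a_i\sigma^2\le s_i\le a_i\Sigma$. The largest and the average effective risk tolerance are $\hat\tau_n:=\max_i1/a_i$ and $\bar\tau_n:=\sum_iw_i$. Both are at least one.

**(B)** One of the following holds:

- (B1) $\beta=0$;
- (B2) $\hat\tau_n\bar\tau_n^2=o(\sqrt n)$;
- (B3) $f_0>y_c$, $\hat\tau_n=O(n)$ and $\bar\tau_n=o(n^{1/4})$.

Condition (B2) does not restrict $\mu$. It holds, for example, for any i.i.d. sample in which $\gamma_i$ is capped at $1-n^{-1/7}$.

**Theorem 4.1 (Portfolios and condensation).** Let (A) and (B) hold. For all large $n$ there is a unique Nash equilibrium $\boldsymbol\pi^*$. Put $z^n_t:=\frac{\sigma_0^2}n\sum_i\pi_t^{*,i}$. The following limits hold in probability, uniformly in $t\in[0,T]$.

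(i) We have $z^n_t\to z^*(y_t)$, and for every $\varepsilon>0$,
$$
\max_{i:\ \gamma_i\le1-\varepsilon}\big|\pi_t^{*,i}-\phi(\gamma_i,\theta_i;y_t,z^*(y_t))\big|\to0 .
$$

(ii) If $\mathfrak m_1=\infty$, then
$$
\frac1n\#\{i:\pi_t^{*,i}<0\}\to0,\qquad \frac1n\sum_{i=1}^n(\pi_t^{*,i})^-\to\mathcal S(y_t).
$$

Thus, when $\mathfrak m_1=\infty$ and $y_t<y_c$, the average portfolio tends to $b/(\bar\theta\sigma_0^2)$, which depends neither on the jump intensity nor on $\sigma$. The average of the limiting portfolios is larger by $\mathcal S(y_t)$, so the limit violates the mean field consistency condition. Convergence in this phase can be very slow.

**Corollary 4.2.** Let $n=m^3$, and let the types be $(1-\frac j{m+1},\frac l{m^2})$ for $1\le j\le m$ and $1\le l\le m^2$. Then (A) and (B2) hold, with $\mu$ uniform on the unit square. At every $t$ with $y_t<y_c$,
$$
\sqrt{\log n}\,\big(z^n_t-b\big)\to\sqrt{6b\,\Sigma\,\mathcal S(y_t)}\qquad\text{in probability.}
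$$

We now turn to the phase $f_0>y_c$, under the following condition on the least risk averse agents.

**(C)** There are $c_0,\rho>0$ and a labelling of the agents such that:

- $n(1-\gamma_i)\ge c_0i$ for all $i\le n$;
- $(n(1-\gamma_i),\theta_i)\to(\xi_i,\vartheta_i)\in(0,\infty)\times[0,\bar\theta]$ for each fixed $i$;
- $\frac1{\log n}\sum_iw_i\delta_{\theta_i}\to\rho\mu_2$ weakly on $[0,\bar\theta]$.

For $\gamma_i=1-\frac i{n+1}$ and a common $\theta$, condition (C) holds with $\xi_i=i$ and $\rho=1$. Lemma 4.4 below covers random samples. Put
$$
\ell_t(\theta):=\log\Big(1+\frac{b-\theta z^*(y_t)}{y_t}\Big),\qquad \kappa_t:=\rho\int_0^ty_s\int\ell_s(\theta)\,\mu_2(d\theta)\,ds .
$$
If $f_0>y_c$, then $\ell_t>0$ on $[0,\bar\theta]$.

**Theorem 4.3 (Common jumps).** Let (A) and (C) hold, and let $f_0>y_c$. Then (B3) holds, and for large $n$ all equilibrium portfolios lie in $(0,1)$. The equilibrium benchmark satisfies
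$$
\mathbb E\sup_{t\le T}\big|\log\bar X^n_t-\mathbb E\log\bar X^n_t-Y_t\big|\to0,
$$
where
$$
Y_t=\int_0^t\frac{z^*(y_s)}{\sigma_0}\,dW^0_s-\sum_{i=1}^\infty\int_0^t\frac{\ell_s(\vartheta_i)}{\xi_i+\vartheta_i}\,\big(dN^{i,\infty}_s-y_s\,ds\big). \tag{4.1}
$$
Moreover, for every $t\le T$,
$$
\frac{\mathbb E\log\bar X^n_t}{\log n}\to-\kappa_t,\qquad \max_{i\le n}\Big|\frac{\log(\gamma_iJ_i(\boldsymbol\pi^*))}{\log n}-\theta_i\gamma_i\kappa_T\Big|\to0 . \tag{4.2}
$$

**Remark.** The series in (4.1) is nondegenerate and independent of $W^0$. Its origin is that, for fixed $i$, the bond holding $1-\pi^{*,i}$ is exponentially small in $n$, which offsets the $n$th root in (1.3). The term $\vartheta_i$ in the denominator comes from the agent's own share of the benchmark, which the mean field best response ignores.

As an example, take $\gamma_i=1-\frac i{n+1}$ with the values $b=0.2$, $\sigma=0.3$, $\sigma_0=0.2$, $\theta=0.5$ and $y_0=0.1$ of [3, Table 1]. Since $0<z^*<\sigma_0^2$, the factor $e^{-\ell_0(\theta)/(1+\theta)}$ lies between $3^{-2/3}$ and $2.8^{-2/3}$. So one early jump of stock 1 roughly halves the benchmark, however large $n$ is.

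**Lemma 4.4.** Suppose $\mu_1(1-\gamma\le x)\sim\rho x$ as $x\downarrow0$, with $\rho>0$. The i.i.d. samples of sizes $n=2,3,\dots$ from $\mu$, sorted by increasing risk aversion, can be realized on one probability space so that (A) and (C) hold almost surely. The points $(\xi_i,\vartheta_i)$ form a Poisson process with intensity $\rho\,d\xi\,\mu_2(d\theta)$.

The proofs of the theorems rest on a static game. Let $e_{ii}=1-a_i$ and $e_{ij}=-k_i$ for $j\ne i$, so that $\gamma_iJ_i=\mathbb E\prod_j(X^j_T)^{e_{ij}}$. For $\pi\in(-\infty,1)^n$, $y\in I$ and $R\in(0,\infty)^n$, define
$$
\begin{aligned}
h_i(\pi;y,R)={}&\sum_je_{ij}\Big(r+(b+y)\pi_j-\tfrac12\Sigma\pi_j^2\Big)+\frac{\sigma^2}2\sum_je_{ij}^2\pi_j^2\\
&+\frac{\sigma_0^2}2\Big(\sum_je_{ij}\pi_j\Big)^2+yR_i\sum_j\big((1-\pi_j)^{e_{ij}}-1\big).
\end{aligned}
$$
Here $R_i$ will be the factor by which a jump of $\lambda^n$ changes the continuation value of agent $i$. The function $h_i$ is strictly concave in $\pi_i$, with
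$$
\partial_{\pi_i}h_i=e_{ii}\Big(b+y-s_i\pi_i-k_i\sigma_0^2\sum_j\pi_j-yR_i(1-\pi_i)^{-a_i}\Big). \tag{4.3}
$$
The first-order conditions are
$$
s_i\pi_i+yR_i\big((1-\pi_i)^{-a_i}-1\big)=q_i:=b-c_iz-y(R_i-1),\qquad z=\frac{\sigma_0^2}n\sum_j\pi_j. \tag{4.4}
$$
The first equation defines $\pi_i$ as a smooth decreasing function of $z$. It has the sign of $q_i$, and $\pi_i^-\le q_i^-/s_i$. Hence (4.4) has a unique solution $(\pi(y,R),z(y,R))$, which is smooth in $(y,R)$. With $\pi=\pi(y,R)$, put
$$
G_i(y,R):=h_i(\pi;y,R),\qquad g(y,R):=\frac1n\sum_j\Big(r+(b+y)\pi_j-\tfrac12\Sigma\pi_j^2+y\log(1-\pi_j)\Big).
$$
The next two lemmas and Lemma 4.4 are proved in Appendix A.

**Lemma 4.5.**

(i) Let $y^n\to y$ in $I$ and $|R^n-\mathbf 1|_\infty\to0$, possibly along a subsequence. Then the limits in Theorem 4.1(i) and (ii) hold with $\pi(y^n,R^n)$ in place of $\boldsymbol\pi^*_t$ and $y$ in place of $y_t$.

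(ii) Let $K_n=\hat\tau_n$ under (B2), and $K_n=1$ under (B3). There are $\eta\in(0,\frac12]$ and $C\ge1$ such that, with $L_n:=CK_n\bar\tau_n^2=o(\sqrt n)$ and for large $n$,
$$
|G_i(y,R)-G_i(y',R')|\le L_n\Big(|y-y'|+\sum_j\omega_{ij}|R_j-R'_j|\Big) \tag{4.5}
$$
on $I\times[1-\eta,1+\eta]^n$. The weights $\omega_{ij}:=\frac12(1_{i=j}+w_j/\bar\tau_n)$ sum to one over $j$. Under (B3), all $\pi_i(y,R)$ lie in $(0,1)$ on this set, and $g$ also satisfies (4.5).

Write $\mathcal D=\partial_t+\alpha(\lambda_\infty-\lambda)\partial_\lambda$, understood as the derivative along the flow of (1.2) between jumps. Write also $\Delta u(t,\lambda)=u(t,\lambda+\beta/n)-u(t,\lambda)$.

**Lemma 4.6.** Let (B) hold. For large $n$, the system
$$
\mathcal Du_i+nf(\lambda)(R_i-1)+G_i(f(\lambda),R)=0,\qquad R_i=e^{\Delta u_i},\qquad u_i(T,\cdot)=0, \tag{4.6}
$$
has a bounded continuous solution on $[0,T]\times\Xi$. Under (B1), $R\equiv\mathbf 1$. Under (B2) or (B3),
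$$
\sup_{t,\lambda}|R-\mathbf 1|_\infty+\max_i\Big|u_i(0,\lambda_0)-\mathbb E\int_0^TG_i(\Lambda^n_t,\mathbf 1)\,dt\Big|\le\frac{CL_n^2}n. \tag{4.7}
$$

*Proof of Theorem 4.1.* Put $R_t=R(t,\lambda^n_{t-})$ and $\boldsymbol\pi^*_t=\pi(\Lambda^n_t,R_t)$. This profile is admissible, because $(\Lambda^n_t,R_t)$ stays in a compact subset of $I\times(0,\infty)^n$. For any admissible $\boldsymbol\pi$, let
$$
V^i_t:=e^{u_i(t,\lambda^n_t)}\prod_j(X^j_t)^{e_{ij}},\qquad \delta^i_t(\pi):=h_i(\pi;\Lambda^n_t,R_t)-h_i(\boldsymbol\pi^*_t;\Lambda^n_t,R_t).
$$
Itô's formula and (4.6) give
$$
\frac{dV^i_t}{V^i_{t-}}=\delta^i_t(\boldsymbol\pi_t)\,dt+\sum_je_{ij}\pi^j_t(\sigma\,dW^j_t+\sigma_0\,dW^0_t)+\sum_j\big(R_{t,i}(1-\pi^j_t)^{e_{ij}}-1\big)dM^j_t. \tag{4.8}
$$
All coefficients are bounded, so the stochastic integrals are true martingales. The drift vanishes for $\boldsymbol\pi^*$. By concavity it is nonpositive when only agent $i$ deviates. Since $\gamma_iJ_i=\mathbb EV^i_T$, the profile $\boldsymbol\pi^*$ is a Nash equilibrium, and
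$$
\gamma_iJ_i(\boldsymbol\pi^*)=e^{u_i(0,\lambda_0)}. \tag{4.9}
$$
Uniqueness is proved in Appendix B.

The interval $I$ is compact, and $z^*$ and $\mathcal S$ are continuous. A subsequence argument therefore turns Lemma 4.5(i) into a uniform statement: the errors for $\pi(y',R)$, measured against the limits at $y$, are uniformly small once $n$ is large and $|y'-y|+|R-\mathbf 1|_\infty$ is small. Now (i) and (ii) follow from (2.1) and Lemma 4.6. $\square$

*Proof of Corollary 4.2.* Assumption (A) is clear, with $\mathfrak m_1=\infty$ and $z_c=b$. We have $\hat\tau_n\le m+1$ and $\bar\tau_n=O(\log m)$. So (B2) holds, and $|R-\mathbf 1|_\infty=O(m^{-1}\log^4m)$ by (4.7). Passing to subsequences, we may assume that the limits of Theorem 4.1 hold almost surely at time $t$. We omit $t$, and write $z=z_t^n$ and $\varepsilon=z-b\to0$.

For a short seller, (4.4) gives
$$
0\le q_i^-/s_i-\pi_i^-\le C\log(1+\pi_i^-)\le C(\pi_i^-)^{1/2}.
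$$
By the Cauchy–Schwarz inequality and Theorem 4.1(ii), the right side has average $o(1)$ over the $n$ agents. Also, $s_i=(1-\gamma_i)\Sigma(1+O(m^{-2}))$ and $q_i^-=(c_iz-b)^++O(m^{-1}\log^4m)$. Consequently
$$
\frac1n\sum_i\frac{(\theta_i\gamma_iz-b)^+}{1-\gamma_i}\to\Sigma\,\mathcal S(y_t).
$$
For fixed $\gamma$, the average of the numerator over $\theta$ is $((\gamma z-b)^+)^2/(2\gamma z)+O(m^{-2})$. The leading term vanishes unless $b<\gamma z\le z$. With $x_j=j/(m+1)$, we obtain
$$
\frac1m\sum_{j=1}^m\frac{((\varepsilon-x_jz)^+)^2}{x_j}\to2b\,\Sigma\,\mathcal S(y_t)>0 .
$$
The left side is at most $(1+o(1))(\varepsilon^+)^2\log m$. Hence $\varepsilon>0$ eventually, and $1/\log m=o(\varepsilon)$. Keeping only the terms with $x_j\le1/\log m$ then bounds the left side below by $(1-o(1))\varepsilon^2\log m$. Since $\log n=3\log m$, the claim follows. $\square$

*Proof of Theorem 4.3.* By (C), $w_i\le1/(c_0i)$. Hence (B3) holds with $L_n=O(\log^2n)$, and the portfolios lie in $(0,1)$ by Lemmas 4.5(ii) and 4.6. By (4.4),
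$$
\ell^n_i(y,R):=-a_i\log(1-\pi_i)=\log\frac{b+y-c_iz-s_i\pi_i}{yR_i}\in[0,C]. \tag{4.10}
$$
The benchmark decomposes as
$$
\begin{aligned}
\log\bar X^n_t={}&\int_0^tg(\Lambda^n_s,R_s)\,ds+\int_0^t\frac{z^n_s}{\sigma_0}\,dW^0_s+\frac\sigma n\sum_i\int_0^t\pi_s^{*,i}\,dW^i_s\\
&-\sum_iw_i\int_0^t\ell^n_i(\Lambda^n_s,R_s)\,dM^i_s .
\end{aligned}
$$
By (2.1), (4.5) and (4.7),
$$
\mathbb E\int_0^T|g(\Lambda^n_s,R_s)-g(y_s,\mathbf 1)|\,ds\le CL_n\big(n^{-1/2}+L_n^2/n\big)\to0. \tag{4.11}
$$
Thus the first term differs from $\mathbb E\log\bar X^n_t$ by a process whose supremum tends to zero in $L^1$. By Doob's inequality and Theorem 4.1(i), the second term converges to the Brownian part of (4.1). The third has variance $O(1/n)$.

The summands of the last term are orthogonal martingales. Those with $i>i_0$ contribute at most $C\sum_{i>i_0}i^{-2}$ to the mean square of the supremum, uniformly in $n$. The same bound holds for the series in (4.1). For fixed $i$, the summand is the integral of the bounded function
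$$
(s,v)\mapsto w_i\,\ell^n_i(\Lambda^n_s,R_s)\,1_{\{v\le\Lambda^n_s\}}
$$
against the compensated measure $\Pi^i$. We have $w_i\to1/(\xi_i+\vartheta_i)$, $c_i\to\vartheta_i$ and $s_i\to0$. By (4.10), this function converges in $L^2(ds\,dv\,d\mathbb P)$ to $\ell_s(\vartheta_i)1_{\{v\le y_s\}}/(\xi_i+\vartheta_i)$. Doob's inequality now proves the convergence to $Y$.

It remains to prove (4.2). By (4.10) and Lemma 4.5(i), for each $s$ we have $\ell^n_i(y_s,\mathbf 1)=\ell_s(\theta_i)+O(a_i)+o(1)$, uniformly in $i$. Since $\sum_iw_ia_i=1$,
$$
g(y_s,\mathbf 1)=-y_s\sum_iw_i\ell^n_i(y_s,\mathbf 1)+O(1)=-y_s\sum_iw_i\ell_s(\theta_i)+o(\log n).
$$
Condition (C), bounded convergence and (4.11) give the first limit in (4.2).

Next, $(1-\pi_j)^{-k_i}=\exp(c_iw_j\ell^n_j)$ and $\sum_jw_j^2\le C$. All terms of $h_i$ other than the jump terms with $j\ne i$ are bounded. Hence $G_i(y,\mathbf 1)=-c_i\,g(y,\mathbf 1)+O(1)$, uniformly in $i$ and $y$. The second limit follows from (2.1), (4.5), (4.7) and (4.9). $\square$

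## 5 Conclusions

Equal weights and the absence of leverage do not make individual agents negligible in the relative investment game with jumps. Nearly risk neutral agents can affect the limit through large short positions, or through bond holdings that are exponentially small in $n$. Under (A) and (B) we have identified the limiting portfolios. Under (A), (C) and $f_0>y_c$ we have also identified the limiting benchmark.

Some cases remain open. If $\beta>0$, $f_0\le y_c$ and $\mathfrak m_1=\infty$, our condensation theorem needs (B2), so it covers capped i.i.d. samples but not uncapped ones. We have not described the benchmark in the condensed phase. Finally, Theorem 2.2 concerns only deterministic mean field equilibria.

## Appendix A. Proofs of Some Auxiliary Results

*Proof of Lemma 2.1.* The left side of (2.2) increases from $-\infty$ to $+\infty$ on $(-\infty,1)$. It is convex, with value zero and slope $x(\Sigma+y)$ at the origin. Both of its summands have the sign of $\phi$. This gives (i). When $q>0$, it also shows that $\phi$ decreases strictly to zero as $y$ increases.

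For $z\le z_c$, all types have $q>0$ and so $0<\phi<1$. Hence $\Psi$ is continuous on $(0,\infty)\times(-\infty,z_c]$, and $\Psi(\cdot,z_c)$ decreases strictly to zero. If $\mathfrak m_1<\infty$, the bound $|\phi|\le C/x$ makes $\Psi$ finite and continuous everywhere. If $\mathfrak m_1=\infty$ and $z>z_c$, then $\theta z>b$ on a set of positive $\mu_2$-measure, and the upper bound in (2.3) gives $\Psi(y,z)=-\infty$.

The function $\Psi(y,z)-z$ is strictly decreasing in $z$ where it is finite. It is positive at $z=0$ and negative at $z=\sigma_0^2$. This yields (iii) and the inequalities in (ii). For fixed $z$, these strict inequalities persist under small changes of $y$, so $z^*$ is continuous.

If $\mu_2$ is a point mass and $z=z_c$, then $q=bx$. Thus $\Psi(y,z_c)\le\sigma_0^2b/(\Sigma+y)<b\le z_c$, which proves (iv). $\square$

*Proof of Lemma 3.1.* Part (i) follows from $\Psi<\sigma_0^2\le z_c$.

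For (ii), fix $y$ and take $z=z_c$, so that $q=b(1-\theta\gamma/\bar\theta)$. As $b\downarrow0$,
$$
\frac\phi b\to\frac{1-\theta\gamma/\bar\theta}{x(\Sigma+y)},
$$
and the limit has infinite $\mu$-integral. Fatou's lemma gives $\Psi(y,z_c)/z_c\to\infty$. So $y_c>y$ for small $b$.

For (iii), put $\varepsilon=b/\Sigma<1$ and take $z=z_c=b$. As $y\downarrow0$, $\phi$ increases to $\min\{1,\varepsilon\theta+\varepsilon(1-\theta)/x\}$. For $0<\theta<1$, the integral of this function over $x\in(0,1)$ is
$$
\varepsilon\Big(1+(1-\theta)\log\frac{1-\varepsilon\theta}{\varepsilon(1-\theta)}\Big)>\varepsilon\Big(1+(1-\theta)\log\frac1\varepsilon\Big).
$$
Hence $\Psi(0+,b)>\sigma_0^2\varepsilon(1+\frac12\log\frac1\varepsilon)\ge\varepsilon\Sigma=b$. $\square$

*Proof of Lemma 4.4.* Let $\psi$ be the quantile function of $1-\gamma$. Then $\psi(u)\sim u/\rho$ as $u\downarrow0$, and $\inf_{0<u<1}\psi(u)/u>0$. Let $U_1<U_2<\cdots$ be the points of a unit Poisson process, and let $(\vartheta_i)$ be an independent i.i.d. sequence with law $\mu_2$. Set
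$$
1-\gamma_i=\psi(U_i/U_{n+1}),\qquad\theta_i=\vartheta_i .
$$
By the standard representation of uniform order statistics, this is a sorted sample from $\mu$.

Almost surely $U_i/i\to1$. This gives the first two parts of (C), with $\xi_i=U_i/\rho$. By the strong law, the empirical law of $(U_i/U_{n+1},\vartheta_i)$ tends to $\mathrm{Leb}\otimes\mu_2$. Since $\psi$ is continuous a.e., the weak convergence in (A) follows. The last part of (A) is then automatic, because $\mathfrak m_1=\infty$.

Given $\varepsilon>0$, there are $i_0$ and $\delta>0$ such that $|iw_i-\rho|\le\varepsilon$ for $i_0\le i\le\delta n$ and large $n$. The other indices contribute $O(1)$ to $\sum_iw_i$. Finally, the strong law and summation by parts give $\frac1{\log n}\sum_{i\le n}i^{-1}\delta_{\vartheta_i}\to\mu_2$. This proves the last part of (C). $\square$

*Proof of Lemma 4.5.* (i) Let $\pi_i(\zeta)$ solve the first equation of (4.4) with $(y^n,R^n)$ and $z=\zeta$. Put $\Psi_n(\zeta)=\frac{\sigma_0^2}n\sum_i\pi_i(\zeta)$.

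We have $a_i=1-\gamma_i+O(1/n)$ and $s_i=(1-\gamma_i)\Sigma+O(1/n)$. Therefore, if $\zeta_n\to\zeta$,
$$
\max_{i:\ \gamma_i\le1-\varepsilon}|\pi_i(\zeta_n)-\phi(\gamma_i,\theta_i;y,\zeta)|\to0\qquad\text{for every }\varepsilon>0. \tag{A.1}
$$
Since $\mu(\gamma\ge1-\varepsilon)\to0$ as $\varepsilon\downarrow0$, the empirical law of the $\pi_i(\zeta_n)$ converges weakly to the law of $\phi(\cdot\,;y,\zeta)$ under $\mu$.

As $\pi_i<1$, it follows that $\limsup\Psi_n(\zeta)\le\Psi(y,\zeta)$. In two cases we have convergence. If $\zeta<z_c$, all $\pi_i(\zeta)$ eventually lie in $(0,1)$. If $\mathfrak m_1<\infty$, then $|\pi_i(\zeta)|\le C/(1-\gamma_i)$, and this bound is uniformly integrable by (A).

By Lemma 2.1(iii), every $\zeta<z^*(y)$ falls under one of these cases. So eventually $\Psi_n(\zeta)>\zeta$ if $\zeta<z^*(y)$, and $\Psi_n(\zeta)<\zeta$ if $\zeta>z^*(y)$. Hence $z(y^n,R^n)\to z^*(y)$, and (A.1) gives the individual limits.

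If $\mathfrak m_1=\infty$, then $z^*(y)\le z_c$, and the limiting law of the portfolios is carried by $(0,1)$. So the fraction of short sellers tends to zero, and $\frac{\sigma_0^2}n\sum_i\pi_i^+\to\Psi(y,z^*(y))$. Subtracting $z(y^n,R^n)$ gives
$$
\frac{\sigma_0^2}n\sum_i\pi_i^-\to\Psi(y,z^*(y))-z^*(y)=\sigma_0^2\,\mathcal S(y).
$$

(ii) Choose $\eta\le\frac12$ with $f_1\eta<b$. If $z\le0$, all $q_i$ and hence all $\pi_i$ are positive, a contradiction. So $0<z<\sigma_0^2$ and $|q_i|\le C$. By (4.4),
$$
E_i:=(1-\pi_i)^{-a_i}\le C,\qquad|\pi_i|\le C/a_i .
$$
Under (B3), pick $z_1$ with $\max_Iz^*<z_1<z_c$. By (i) and compactness, we can decrease $\eta$ so that $z(y,R)\le z_1$ for all large $n$, and also $f_1\eta<b-\bar\theta z_1$. Then all $q_i$ are positive, and $\pi_i\in(0,1)$. Under either (B2) or (B3), we thus have $|\pi_i|\le CK_n$ and $w_i\le C$.

Differentiating (4.4) gives
$$
D_j\,d\pi_j=-c_j\,dz-yE_j\,dR_j+(1-R_jE_j)\,dy,\qquad D_j:=s_j+\frac{a_jyR_jE_j}{1-\pi_j}.
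$$
Considering $\pi_j\le0$ and $\pi_j>0$ separately, we find $D_j\ge C^{-1}a_j\big(1+\frac1{1-\pi_j}\big)$. Consequently
$$
\frac1n\Big(1+\frac1{1-\pi_j}\Big)|d\pi_j|\le Cw_j\big(|dz|+|dR_j|+|dy|\big). \tag{A.2}
$$
Now substitute the formula for $d\pi_j$ into $dz=\frac{\sigma_0^2}n\sum_jd\pi_j$. The resulting coefficient of $dz$ is $1+\frac{\sigma_0^2}n\sum_jc_j/D_j\ge1$, so
$$
|dz|\le C\sum_jw_j\big(|dR_j|+|dy|\big). \tag{A.3}
$$

At the solution, $\partial_{\pi_i}h_i=0$. For $j\ne i$,
$$
\partial_{\pi_j}h_i=-k_i\Big(b+y-(\Sigma+k_i\sigma^2)\pi_j+\sigma_0^2\gamma_i\pi_i-c_iz-\frac{yR_iE_j^{\,c_iw_j}}{1-\pi_j}\Big).
$$
Its absolute value is at most $\frac{CK_n}n\big(1+\frac1{1-\pi_j}\big)$.

It remains to bound the explicit dependence on $(y,R_i)$. For $j\ne i$, the quantity $|(1-\pi_j)^{-k_i}-1|$ is at most $Cw_j$ if $\pi_j\ge0$, and at most $|\pi_j|/n$ otherwise. Also, $(1-\pi_i)^{e_{ii}}\le1+|\pi_i|$. Hence $|\partial_yh_i|+|\partial_{R_i}h_i|\le C(K_n+\bar\tau_n)$.

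Combining these bounds with (A.2) and (A.3), we obtain
$$
|dG_i|\le CK_n\bar\tau_n\sum_jw_j\big(|dR_j|+|dy|\big)+C(K_n+\bar\tau_n)\big(|dR_i|+|dy|\big).
$$
This gives (4.5). Under (B3), the expression defining $g$ has $\pi_j$-derivative at most $\frac Cn\big(1+\frac1{1-\pi_j}\big)$ and $y$-derivative at most $C\bar\tau_n$ in absolute value. So the same argument applies to $g$. $\square$

*Proof of Lemma 4.6.* If $\beta=0$, then $\Delta=0$, and (4.6) is solved by integration along the flow. Assume now (B2) or (B3), and put $\varepsilon_n=L_n^2/n\to0$.

*Step 1: a truncated system.* Let $\chi$ project each coordinate onto $[-\eta/2,\eta/2]$. For $v\in\mathbb R^n$, define
$$
F_i(\lambda,v):=nf(\lambda)\big(e^{\chi(v_i)}-1-\chi(v_i)\big)+G_i\big(f(\lambda),e^{\chi(v)}\big).
$$
Consider the following systems, with zero terminal values:
$$
\mathcal Du_i+nf\Delta u_i+F_i(\lambda,\Delta u)=0,\qquad \mathcal Du^0_i+nf\Delta u^0_i+F_i(\lambda,0)=0 .
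$$
Integrated along the flow, they become Volterra equations whose right sides are globally Lipschitz in the supremum norm, for fixed $n$. Picard iteration gives bounded continuous solutions. The function $u$ solves (4.6) as soon as $|\Delta u|_\infty\le\eta/2$.

*Step 2: the linear part.* Let $\mathbb E_{t,\lambda}$ refer to the process (1.2) started from $\lambda$ at time $t$. Its space-time generator is $\mathcal D+nf\Delta$, so
$$
u^0_i(t,\lambda)=\mathbb E_{t,\lambda}\int_t^TG_i(\Lambda^n_s,\mathbf 1)\,ds .
$$
Drive two copies, started at $\lambda$ and $\lambda'$, by the same Poisson measures. By Gronwall's inequality, their mean distance is at most $e^{\beta\operatorname{Lip}(f)T}|\lambda-\lambda'|$. With (4.5), this gives $|\Delta u^0_i|\le CL_n/n$.

*Step 3: the remainder.* Put $\tilde u=u-u^0$ and $\tilde F_i=F_i(\lambda,\Delta u)-F_i(\lambda,0)$. We use (4.5), the bound $\omega_{ii}\ge\frac12$, the inequality $2L_n|v|\le nv^2+\varepsilon_n$, and Step 2. They give
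$$
|\tilde F_i|\le C\Big(n\sum_j\omega_{ij}|\Delta\tilde u_j|^2+\varepsilon_n\Big). \tag{A.4}
$$
Along the process,
$$
d\tilde u_i(s,\lambda^n_s)=-\tilde F_i\,ds+\Delta\tilde u_i(s,\lambda^n_{s-})\sum_jdM^j_s. \tag{A.5}
$$
Define
$$
Q(t):=\max_i\ \sup_{t'\in[t,T],\,\lambda\in\Xi}\ \mathbb E_{t',\lambda}\int_{t'}^Tn\Lambda^n_s\,|\Delta\tilde u_i(s,\lambda^n_s)|^2\,ds .
$$
The integrand is bounded for fixed $n$. So $Q$ is continuous by the Markov property, and $Q(T)=0$.

The weights $\omega_{ij}$ are deterministic and $f\ge f_0$. Therefore (A.4) and (A.5) give, for $t'\ge t$,
$$
|\tilde u_i(t',\lambda)|\le\mathbb E_{t',\lambda}\int_{t'}^T|\tilde F_i|\,ds\le C\big(Q(t)+\varepsilon_n\big). \tag{A.6}
$$
Itô's formula for $\tilde u_i^2$ shows that
$$
\mathbb E_{t',\lambda}\int_{t'}^Tn\Lambda^n_s|\Delta\tilde u_i|^2\,ds\le2\,\mathbb E_{t',\lambda}\int_{t'}^T\tilde u_i\tilde F_i\,ds .
$$
Together with (A.6), this yields $Q(t)\le C(Q(t)+\varepsilon_n)^2$. Once $4C\varepsilon_n<1$, the value $Q(t)=\varepsilon_n$ is impossible. By continuity, $Q<\varepsilon_n$ on $[0,T]$.

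Now (A.6) gives $|\tilde u_i|\le C\varepsilon_n$. Hence $|\Delta u_i|\le CL_n/n+C\varepsilon_n\le C\varepsilon_n$. The truncation is inactive for large $n$, and (4.7) follows. $\square$

## Appendix B. Arguments to Derive Uniqueness of the Nash Equilibrium

Fix $n$ for which $\boldsymbol\pi^*$ has been constructed. Let $\boldsymbol\pi$ be any Nash equilibrium, and put $d=\boldsymbol\pi-\boldsymbol\pi^*$ and $\bar d=\sum_jd_j$. In this appendix, constants may depend on $n$ and on the compact ranges of both profiles.

*A pointwise inequality.* Let $\varepsilon_0=\sigma^2/(2\Sigma)$, and let $\boldsymbol\pi^{(i)}$ be the profile in which $\pi^i$ is replaced by $\pi^i-\varepsilon_0d_i$. Consider the intermediate point at which $\pi^i$ is replaced by $\pi^i-\varepsilon d_i$, for $0\le\varepsilon\le\varepsilon_0$. The derivative (4.3) vanishes at $\boldsymbol\pi^*$, and its last term is decreasing in $\pi_i$. So at the intermediate point,
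$$
\frac{d_i\,\partial_{\pi_i}h_i}{e_{ii}}\le-(s_i-\varepsilon a_i\Sigma)d_i^2-k_i\sigma_0^2d_i\bar d\le-k_i\Big(\frac{\sigma^2}2d_i^2+\sigma_0^2d_i\bar d\Big).
$$
Put $P_i:=\delta^i(\boldsymbol\pi)-\delta^i(\boldsymbol\pi^{(i)})$. Integrating in $\varepsilon$ and summing over $i$ gives
$$
\sum_i\frac{P_i}{\varepsilon_0e_{ii}k_i}\le-\frac{\sigma^2}2|d|^2. \tag{B.1}
$$
Smoothness of $h_i$ and the first-order condition also give $|P_i|\le C|d|^2$ and $|\delta^i(\boldsymbol\pi^{(i)})|\le C|d|$.

*Backward induction.* Suppose that $d=0$ a.e. on $(t_1,T]$, which is trivially true for $t_1=T$. Let $0<h\le1$ and $t_0=(t_1-h)^+$. Write $\mathbb E_t$ for conditional expectation given the market information at time $t$, and put
$$
\Theta:=\sup_{t\in[t_0,t_1]}\Big\|\mathbb E_t\int_t^{t_1}|d_s|^2\,ds\Big\|_\infty<\infty .
$$
Fix $t\in[t_0,t_1]$. For every nonnegative, increasing, adapted, right-continuous process $A$, Fubini's theorem and optional projection give
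$$
\mathbb E_t\int_t^{t_1}A_s|d_s|^2\,ds\le\Theta\,\mathbb E_tA_{t_1}. \tag{B.2}
$$

Let $\Gamma_s$ and $\Gamma'_s$ be the ratio $V^i_s/V^i_t$ when the profile used after time $t$ is $\boldsymbol\pi$ and $\boldsymbol\pi^{(i)}$, respectively. Agent $i$ may switch to $\pi^i-\varepsilon_0d_i$ on any event known at time $t$. The Nash property therefore implies $\mathbb E_t[\Gamma_T-\Gamma'_T]\ge0$. By (4.8),
$$
0\le\mathbb E_t\int_t^{t_1}\Big(P_i+(\Gamma_s-1)P_i+(\Gamma_s-\Gamma'_s)\,\delta^i(\boldsymbol\pi^{(i)})\Big)ds. \tag{B.3}
$$

The coefficients in (4.8) are bounded, so $\mathbb E_t\sup_{t\le s\le t_1}|\Gamma_s-1|^2\le Ch$. By (B.2), the second term in (B.3) contributes at most $C\sqrt h\,\Theta$.

The coefficients of the equations for $\Gamma$ and $\Gamma'$ differ by at most $C|d|$. Gronwall's inequality and (B.2) give, for $t\le s\le t_1$,
$$
\mathbb E_t|\Gamma_s-\Gamma'_s|^2\le C\,\mathbb E_t\int_t^{t_1}\Gamma_v^2|d_v|^2\,dv\le C\Theta .
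$$
By the Cauchy–Schwarz inequality, the third term in (B.3) also contributes at most $C\sqrt h\,\Theta$.

Sum (B.3) over $i$ with the weights of (B.1), and take the supremum over $t$. This yields $\Theta\le C\sqrt h\,\Theta$, where $C$ does not depend on $t_1$ or $h$. For small $h$ we conclude that $\Theta=0$, so $d=0$ a.e. on $(t_0,T]$. Finitely many such steps give $\boldsymbol\pi=\boldsymbol\pi^*$. $\square$
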